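# Tight Exponents for Counting Minimum Cuts under Edge and Node Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a polylogarithmic factor, how many optimal solutions a budgeted global minimum cut problem can have. For constant $k$, an instance on $n$ nodes with $k-1$ edge budgets and a positive optimal value has $\tilde O(n^{k+1})$ optimal cuts, and some instances have $\Omega(n^{k+1})$. Earlier results place the worst case between $\Omega(n^k)$ and $O(n^{2k-1})$ for $k\ge 2$. For feasible cuts within a constant factor $\alpha$ of the optimum, the exponent is $k-1+\lfloor 2\alpha\rfloor$.

Node budgets do not change the exponent. For fixed edge budgets, the same upper bounds hold for the union of the solution sets over all node weights and node budgets that give a positive optimal value.

Both results follow from a multicriteria form of Karger's $O(n^{\lfloor 2\alpha\rfloor})$ bound on near-minimum cuts, in which each criterion is rounded separately. The bounds do not depend on the sizes of the costs.

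**Keywords and phrases** minimum cut, multiobjective optimization, budget constraints, cut counting

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes with cost functions $c^1,\dots,c^k:E\to\mathbb R_{\ge0}$, where $k$ is a constant. A cut is a set $X$ with $\emptyset\ne X\subsetneq V$. We write $\delta(X)$ for the edges leaving $X$, and $d_i(X)=c^i(\delta(X))$. Aissi, Mahjoub and Ravi [1] study the minimization of $d_k(X)$ under three kinds of constraints.

- Edge budgets: $d_i(X)\le b_i$ for $i=1,\dots,k-1$.
- Node budgets: upper bounds on $w(X)$ for one or more nonnegative node weightings $w$.
- Node budgets together with a sink that $X$ must exclude, or a source that it must include.

Call a feasible cut *$\alpha$-optimal* if its cost is at most $\alpha$ times the optimal value. We ask the following question. Once the edge costs and edge budgets are given, how many cuts can be made $\alpha$-optimal by someone who is free to choose the node weights and node budgets? An answer must in particular settle the case with no node budgets, where the exponent was not known.

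Throughout, $\tilde O$ hides a constant power of $\log n$.

### 1.1 Previous Work

**Near-minimum cuts:** For a single cost function with minimum cut value $\lambda>0$, Karger [9] proved that $O(n^{\lfloor2\alpha\rfloor})$ cuts cost at most $\alpha\lambda$. Henzinger and Williamson [8] proved that $O(n^2)$ cuts cost strictly less than $3\lambda/2$. Cong and Xu [6] recently extended this to $O(n^{\lceil2\alpha\rceil-1})$ cuts of cost strictly less than $\alpha\lambda$, using splitting off.

**Edge-budget constraints:** Armon and Zwick [2] solved the problem in polynomial time by adding up scaled copies of the cost functions. The contraction analysis of [1] bounds the number of optimal cuts by $O(n^{2k})$, and that paper also states the bound $O(n^3)$ for $k=2$. Beideman, Chandrasekaran and Xu [3] gave instances with $\Omega(n^k)$ optimal cuts and recorded the gap.

The best upper bound we know of combines [2] and [6]. For $k\ge2$, a suitably scaled sum of the costs is at least $1$ on every cut and less than $k$ on every optimal cut. This gives $O(n^{2k-1})$.

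**Node-budget constraints:** Goemans and Soto [7] minimize a symmetric submodular function over any family closed under taking subsets. With no edge budgets, one instance has $O(n^2)$ optimal cuts [1]. If $t$ node weightings are fixed and only their budgets vary, $O(n^{t+2})$ cuts are optimal for some budget [3].

### 1.2 Our contributions

**Edge-budget Constraints.** Each edge budget adds one to the exponent, where the earlier upper bounds add two.

▶ **Theorem 1.** *Fix $k\ge1$ and $\alpha\ge1$. An instance with $k-1$ edge budgets and a positive optimal value has $\tilde O(n^{k-1+\lfloor2\alpha\rfloor})$ $\alpha$-optimal cuts, and some such instances have $\Omega(n^{k-1+\lfloor2\alpha\rfloor})$. In particular, the exponent for optimal cuts is $k+1$.*

Positivity is needed, since every cut of an edgeless graph is optimal. For $k=2$, the lower bound shows that the $O(n^3)$ bound of [1] is tight.

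**Node-budget Constraints.** The same bound covers all node budgets at once.

▶ **Theorem 2.** *Fix $k\ge1$ and $\alpha\ge1$, and let a graph with $k$ edge costs and $k-1$ edge budgets be given. Consider all instances with a positive optimal value that arise by adding any number of node weightings and node budgets, and possibly a sink to be excluded. The number of cuts that are $\alpha$-optimal in at least one of these instances is $\tilde O(n^{k-1+\lfloor2\alpha\rfloor})$.*

For $k=\alpha=1$, this replaces the $O(n^{t+2})$ of [3] by $\tilde O(n^2)$, and the node weights may now vary as well.

**A multicriteria counting theorem.** Both upper bounds come from the next result. For a family $\mathcal F$ of node sets, let $E(\mathcal F)=\bigcup_{X\in\mathcal F}\delta(X)$.

▶ **Theorem 3.** *Fix integers $r_1,\dots,r_k\ge0$, and let $\lambda_1,\dots,\lambda_k>0$. Let $\mathcal F$ be a family of cuts such that*

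*(a) every nonempty subset $Y$ of a member has $d_i(Y)\ge\lambda_i$ for some $i$, and*

*(b) every member $X$ has $d_i(X)<(r_i+1)\lambda_i/2$ for all $i$.*

*Put $W_i=\max\{1,\,c^i(E(\mathcal F))/\lambda_i\}$. Then*
$$|\mathcal F|=\tilde O\Big(\prod_{i=1}^k W_i^{r_i}\Big)=\tilde O(n^{r_1+\dots+r_k}).$$

The exponent is best possible whenever some $r_i\ge2$. Otherwise (a) and (b) force $\mathcal F$ to be empty. When (a) holds for all cuts $Y$, adding the scaled costs and applying [6] gives the exponent $r_1+\dots+r_k+k-1$. For $k=1$, Theorem 3 recovers the two-way cut bound of [6] up to a polylogarithmic factor.

The main difficulty is that (b) has no margin. A cut may violate a budget by an arbitrarily small amount, so arbitrarily cheap edges matter. Moreover, the criterion in (a) changes from set to set, so no single cost function need be well connected.

## 2 Edge-budget constrained Cuts

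We prove Theorem 3 in Sections 2.1–2.3 and deduce Theorem 1 in Section 2.4.

Scale the costs so that every $\lambda_i=2$. Let $c=\sum_i c^i$, $d=\sum_i d_i$, $r=\sum_i r_i$ and $A=r+k$. Every member $X$ then has $d_i(X)<r_i+1$ and $d(X)<A$. All constants depend only on $k$ and the $r_i$. One of them, $\varepsilon\in(0,1)$, is chosen in Section 2.3.

We first check that $W_i=O(n)$. Scan the members in any order. Keep a member if its cut contains an edge not yet deleted, and then delete the edges of that cut. Each kept member increases the number of components. So at most $n-1$ members are kept, and their cuts cover $E(\mathcal F)$.

A subfamily is *large* if it contains a $1/\tilde O(1)$ fraction of the family. We will pass to large subfamilies only a constant number of times. All other losses come from the following operation.

▶ **Definition 4.** A *refinement* of $\mathcal G\subseteq\mathcal F$, of *value* $a$ in criterion $i$, is a collection of disjoint nonempty subfamilies $\mathcal B\subseteq\mathcal G$, called classes, each with an edge set $P_{\mathcal B}$, such that

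- the union of the classes is large in $\mathcal G$,
- each edge lies in $O(1)$ of the sets $P_{\mathcal B}$, and
- $c^i(\delta(X)\cap P_{\mathcal B})\ge a-\varepsilon$ for all $X\in\mathcal B$.

A family has *width* at most $q$ if $V$ can be partitioned into $q$ *regions*, possibly empty, such that the traces of the members on each region form a chain under inclusion.

The proof has two phases. Refinements of value 2 reduce $\mathcal F$ to a family of constant width. Their value is high enough to absorb the error $\varepsilon$. Refinements of value 1 then reduce the family to $\tilde O(1)$ members, and for these we also prove an inequality with no error term.

### 2.1 Reduction to constant width

Order the nodes as $v_1,\dots,v_n$. Add dummy nodes $v_0$ and $v_{n+1},\dots,v_N$ that belong to no member, where $N$ is the least power of two above $n$. *Gap* $g\in\{1,\dots,N\}$ lies between $v_{g-1}$ and $v_g$. It is a *breakpoint* of $X$ if $X$ separates these two nodes. A node is in $X$ exactly when an odd number of breakpoints lie to its left.

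▶ **Lemma 5.** *For some order, at least half the members of $\mathcal F$ have at most $16A$ breakpoints.*

The proof uses tree packing as in [9] and turns the tree into a path as in [5]. We need the following consequence of the Nash-Williams–Tutte theorem [12, 13]. If every cut of a graph costs at least 1, then some random spanning tree contains each edge $e$ with probability at most $2c(e)$.

**Proof.** Consider the minimal nonempty sets $Z\subseteq V$ with $d(Z)<1$. They are pairwise disjoint, by the standard inequality $d(Z\setminus Z')+d(Z'\setminus Z)\le d(Z)+d(Z')$. Join $v_0$ to one node of each such $Z$ by an edge of cost 1. Every cut of the enlarged graph now costs at least 1.

If a member $X$ meets such a set $Z$, then $d(X\cap Z)\ge2$ by (a). Hence $\delta(X)$ has cost more than 1 inside $Z$. So $X$ meets fewer than $A$ of these sets, and its cost in the enlarged graph is below $2A$.

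It follows that some spanning tree has fewer than $4A$ edges in $\delta(X)$ on average over $X\in\mathcal F$, and at most $8A$ for half the members. List the nodes in depth-first order from $v_0$. The closed walk around the tree uses each edge twice, which gives the bound. ◀

We fix this order and keep these members. A *dyadic interval* is a set of gaps of the form $\{a2^b+1,\dots,(a+1)2^b\}$. The interval $\{g+1,\dots,g'\}$ has *ends* $v_g$ and $v_{g'}$, and the nodes strictly between them are its *interior*.

A member with breakpoints $f_1<\dots<f_q$ defines a binary tree of *clusters*, which are sets of consecutive indices.

- The root is $\{1,\dots,q\}$.
- The *location* of a cluster is the smallest dyadic interval containing its breakpoints.
- A cluster with at least two indices has two children, one for each half of its location.
- The *home* of a child is its half of the parent's location. The home of the root consists of all gaps.

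The breakpoints in the home of a cluster are exactly those of the cluster. A cluster is *even* or *odd* according to its size.

The tree and the lengths of the locations form the *shape* of the member. There are $\tilde O(1)$ shapes, so we pass to a large subfamily with a single shape. From now on, the home of a cluster determines the locations of all its proper ancestors.

▶ **Lemma 6.** *Let $H$ be the home of a cluster $C$ in some member, and let $X$ be a member in which $C$ has home $H'\ne H$. Then $X$ has no breakpoint in $H$. The number of its breakpoints to the left of $H$ depends only on $C$, $H$ and $H'$.*

**Proof.** Let $B$ be the highest ancestor of $C$ to which $H$ and $H'$ assign different locations, say $I\supseteq H$ and $I'\supseteq H'$. These are disjoint intervals in a common home of $B$. All breakpoints of $X$ in that home lie in $I'$, so none lies in $H$. The number to the left of $H$ is $\min B-1$, plus $|B|$ if $I'$ precedes $I$. ◀

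A cluster is *settled* in a family if any two members that give it the same home also give it the same location. This property passes to subfamilies.

▶ **Lemma 7.** *Let $C$ be an even cluster, and suppose that all even clusters below $C$ are settled in $\mathcal G$. Then either $C$ is settled in a large subfamily of $\mathcal G$, or $\mathcal G$ has a refinement of value 2 with $C$ settled in every class.*

The proof uses random thresholds, in the spirit of region growing [10].

**Proof.** Divide $\mathcal G$ into *groups* by the home $H$ of $C$, and divide the groups into *classes* by the location $I$ of $C$. As $|\mathcal G|\le N^q$, we may pass to a large subfamily in which all class sizes agree within a factor of 2.

Let $T$ be a large constant, and let $K$ be a constant much larger than $e^T$. If half the members lie in groups with fewer than $K$ classes, keep the largest class of each such group. This settles $C$. Otherwise keep only the groups with at least $K$ classes.

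Let $X$ be a uniformly random member of what remains. For some $p$, each class has probability in $[p/2,p]$, and each group has probability at least $Kp/2$. Let $D(u,v)$ be the probability that $X$ separates $u$ and $v$. This is a pseudometric, and
$$\sum_{uv\in E}c(uv)D(u,v)<A. \tag{1}$$

*Markers.* Let $m_H$ be the left end of $H$, and call it a marker. By Lemma 6, whether a member contains a given marker depends only on the member's group. For the group's own marker, this holds because exactly $\min C-1$ breakpoints lie to its left. So two markers are at distance either $0$ or at least $Kp/2>2pe^T$.

Consequently, all markers within distance $pe^T$ of a node $v$ are at distance $0$ from each other. If there is such a marker, call it $m(v)$. Let $B_v$ be the event that $X$ separates $v$ from $m(v)$. Then $\Pr(B_v)=D(v,m(v))\le pe^T$.

Each location $I$ has an interior node $u_I$ with an odd number of the breakpoints of $C$ to its left, in every member of class $I$. If the left child of $C$ is odd, take the midpoint of $I$. If it is even, then it is settled, so its location is determined by $I$, and we recurse into it.

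Let $H$ be the home containing $I$. The members that separate $u_I$ from $m_H$ are exactly those of class $I$. Indeed, the other members of group $H$ have $0$ or $|C|$ breakpoints between these two nodes, and members of other groups have none. Thus $D(u_I,m_H)\le p$.

*The edge sets.* For a member $X$ of group $H$, let $S(X)$ be the set of nodes that $X$ separates from $m_H$. Let $\beta_I(v)$ be the fraction of the members $X$ of class $I$ with $v\in S(X)$. Choose $\xi$ and $\zeta$ independently and uniformly in $[0,T]$. Put $\rho=pe^{\xi}$ and $\theta=e^{-\zeta}$, and define
$$Z_I=\{v: D(v,m_H)\le\rho,\ \beta_I(v)\ge\theta\}.$$
Then $u_I\in Z_I$. Let $P_I$ be the set of edges with an end in $Z_I$.

Each class $I$ with $v\in Z_I$ contributes at least $\theta p/2$ to $\Pr(B_v)$. So $v$ lies in at most $2e^{2T}$ of the sets $Z_I$, and each edge lies in $O(1)$ of the sets $P_I$.

*Their value.* Let $I$ be the class of $X$. Draw $X'$ independently and uniformly from the group $H$ of $X$, and put
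$$Y=Z_I\cap\big(S(X)\setminus S(X')\big).$$
If the members of the group avoid $m_H$, then $Y\subseteq X$. Otherwise $Y\subseteq X'$. Moreover, $u_I\in Y$ unless $X'$ is in class $I$, which has probability at most $2/K$.

Suppose that an edge $uv\notin\delta(X)$ has $u\in Y$ and $v\notin Y$. Then $B_u$ occurs, $v\in S(X)$, and one of the following holds.

1. $D(v,m_H)>\rho$. With $a=\Pr(B_u)$, this forces $a\le\rho<a+D(u,v)$. The probability of this together with $B_u$ is at most $\frac aT\ln\big(1+D(u,v)/a\big)\le D(u,v)/T$.

2. $\beta_I(v)<\theta\le\beta_I(u)$. Given a class $I$ with $\beta_I(v)<\beta_I(u)$, the probability of this together with $v\in S(X)$ is at most
$$\frac{\beta_I(v)}T\ln\frac{\beta_I(u)}{\beta_I(v)}\le\frac{\beta_I(u)-\beta_I(v)}T\le\frac{\Pr(X\text{ separates }u,v\mid I)}T.$$
Averaging over $I$ gives at most $D(u,v)/T$.

3. $X'$ separates $u$ and $v$. Whatever $X$ is, this has probability at most $D(u,v)/(Kp/2)$. Together with $B_u$, it has probability at most $2e^TD(u,v)/K$.

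In cases 1 and 2, the probability is zero if $a=0$ or $\beta_I(v)=0$, respectively.

Sum over both orientations of every edge and use (1). The expected value of $c(\delta(Y)\setminus\delta(X))$ is at most $4A(1/T+e^T/K)$, which is at most $\varepsilon/4$ for suitable $T$ and $K$. So with probability at least $1/2$, the set $Y$ is nonempty and $c(\delta(Y)\setminus\delta(X))\le\varepsilon$. Since $\delta(Y)\subseteq P_I$, condition (a) then gives $c^i(\delta(X)\cap P_I)\ge2-\varepsilon$ for some $i$.

Fix $\rho$ and $\theta$ for which at least half the members $X$ satisfy this inequality for some $i$. Keep the members with the most frequent $i$. Their classes form the required refinement. ◀

▶ **Lemma 8.** *If every even cluster is settled in $\mathcal G$, then $\mathcal G$ has width at most $q$.*

**Proof.** We prove the following from the leaves up. Among the members that give a cluster $C$ a fixed location, or a fixed home, the interior of that interval can be partitioned into $|C|$ regions with nested traces. Note that a node lying in all of these members, or in none, can be added to any region.

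The location of a singleton cluster has no interior. For any other location, take the regions of its two halves, which are the homes of the children. The midpoint lies in all of the members or in none.

Now fix a home $H$. If $C$ is even, it has one location in $H$, and the members agree on all other nodes of $H$.

If $C$ is odd, let the $j$th region of $H$ be the union of the $j$th regions of all locations of $C$ in $H$. Assign the remaining interior nodes arbitrarily. Two members with the same location agree on $H$ outside its interior, so their traces are nested on each region.

Finally, let two members have locations $I_1<I_2$. As $C$ is odd, the two ends of $H$ lie on opposite sides. Suppose that the left end is inside. The first member contains no node of $H$ from the right end of $I_1$ onwards. The second contains every node of $H$ up to the left end of $I_2$. So their traces on all of $H$ are nested. The other case is symmetric.

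The statement for the home of the root is the lemma. ◀

### 2.2 Families of constant width

The *kernel* $\ker(\mathcal G)$ of a nonempty family is the set of edges that join a node lying in every member to a node lying in no member. It is contained in the cut of every member, and it can only grow when we pass to a subfamily.

▶ **Lemma 9.** *Let $\mathcal G\subseteq\mathcal F$ have constant width. Then either $|\mathcal G|=\tilde O(1)$, or $\mathcal G$ has a refinement of value 1 in some criterion $i$ such that every class $\mathcal B$ satisfies*
$$P_{\mathcal B}\subseteq\ker(\mathcal B)\setminus\ker(\mathcal G)\qquad\text{and}\qquad c^i\big(\ker(\mathcal B)\setminus\ker(\mathcal G)\big)\ge1. \tag{2}$$

The inequality in (2) has no error term. We obtain it by finding many classes, each of which cuts the error edges of the others, and taking the one with the least error. The minimum-adjacency rule of [6] serves a similar purpose for one criterion.

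**Proof.** We use induction on the number $q$ of regions $R_1,\dots,R_q$. It suffices to prove the statement for a large subfamily. In particular, we are done if $q\ge2$ and a large subfamily has width at most $q-1$.

Number the nodes of each region so that a member $X$ consists of the first $x_j$ nodes of $R_j$, for $j=1,\dots,q$. Set
$$h=1+\lceil qA/\varepsilon\rceil,\qquad M=16kqh,\qquad Q=(2M+1)^{q-1},\qquad s=8Q.$$

Passing to a large subfamily, we may assume that each value of $x_1$ that occurs is taken by between $\Delta$ and $2\Delta$ members. Suppose that fewer than $s$ values occur. If $q=1$, then $|\mathcal G|<s$. If $q\ge2$, we keep the most frequent value and unite $R_1$ with $R_2$. So we may assume that at least $s$ values occur.

*Windows, cells and boxes.* Divide the occurring values of $x_1$ into *windows* of between $s$ and $2s$ consecutive ones. The *span* of a window with least value $x$ and greatest value $x'$ consists of nodes $x+1,\dots,x'$ of $R_1$. The spans are disjoint, and no edge of $\ker(\mathcal G)$ has an end in a span.

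For each window and each $j\ge2$, partition the range of $x_j$ into intervals. Each interval must either be a single value or account for at most a $1/M$ fraction of the window's members. Taking longest intervals greedily gives at most $2M+1$ of them. The *zone* of an interval $[l,u]$ consists of nodes $l+1,\dots,u$ of $R_j$.

A *cell* is a window together with one of its intervals for each $j\ge2$. Each window has at most $Q$ cells. A *box* $\mathcal B$ is the set of members of a cell with a given value of $x_1$, provided this set is nonempty. Let $P_{\mathcal B}$ consist of the edges of $\ker(\mathcal B)$ with an end in the span of its window. These sets satisfy the inclusion in (2), and each edge lies in at most $4sQ$ of them.

Call a box *good* if some criterion $i$ satisfies both $c^i(P_{\mathcal B})\ge1-\varepsilon$ and the inequality in (2). Otherwise call it *bad*. If good boxes contain half the members, the good boxes for the best choice of $i$ form the required refinement. Assume that they do not.

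Bad boxes that are the only bad box in their cell hold at most $2\Delta Q$ members per window, which is at most a quarter of the window. So more than $|\mathcal G|/4$ members lie in cells with at least two bad boxes. Call these cells *bad*.

*The error of a bad cell.* In each bad cell, choose bad boxes $\mathcal B$ and $\mathcal B'$ with $x_1$-values $x<x'$. Let $Y$ consist of nodes $x+1,\dots,x'$ of $R_1$. It is contained in the members of $\mathcal B'$, so $d_i(Y)\ge2$ for some $i$.

Consider an edge from $Y$ to a node outside $Y$ and outside the zones of the cell. That node lies in all members of both boxes or in none. In the first case the edge is in $P_{\mathcal B}$, and in the second it is in $P_{\mathcal B'}$.

Among the zones of the cell, take one whose edges to $Y$ have the largest total $c^i$-cost $\kappa$, with $\kappa=0$ if $q=1$. Call these edges the *error edges* of the cell. Then $c^i(P_{\mathcal B})+c^i(P_{\mathcal B'})\ge2-q\kappa$. So one of the two boxes, which we call $\mathcal B^*$, has
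$$c^i(P_{\mathcal B^*})\ge1-q\kappa/2. \tag{3}$$

As $\mathcal B^*$ is bad, $\kappa>0$. So $q\ge2$, and the chosen zone is nonempty. Say it lies in $R_j$ and comes from the interval $[l,u]$, where $l<u$. We give the cell the *type* $(i,j)$.

*There is no long chain of bad cells.* Partially order the bad cells of one type as follows. A cell with chosen interval $[l,u]$ precedes one with chosen interval $[l',u']$ if its window is earlier and $u'\le l$. Suppose that there is a chain of $h$ cells. Take the cell in the chain with the least $\kappa$, and its box $\mathcal B^*$.

For a later cell of the chain, the members of $\mathcal B^*$ avoid its set $Y$ and contain its chosen zone. For an earlier cell, they contain its set $Y$ and avoid its chosen zone. So the error edges of the other $h-1$ cells all lie in $\ker(\mathcal B^*)$.

Each of these edges joins $R_j$ to the span of its own cell's window. Hence these edge sets are disjoint from each other, from $P_{\mathcal B^*}$ and from $\ker(\mathcal G)$. By (3),
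$$c^i\big(\ker(\mathcal B^*)\setminus\ker(\mathcal G)\big)\ge1-q\kappa/2+(h-1)\kappa\ge1.$$
Also $(h-1)\kappa<A$, so (3) gives $c^i(P_{\mathcal B^*})\ge1-\varepsilon$. Thus $\mathcal B^*$ is good, a contradiction.

*Uniting two regions.* A partial order with no chain of $h$ elements is a union of fewer than $h$ antichains [11]. So the cells of some antichain, of some type $(i,j)$, contain at least $|\mathcal G|/(4kqh)$ members.

In each window, find the lowest and the highest $x_j$-interval used by this antichain, and discard the cells that use them. These intervals are not single values, so we lose at most $2|\mathcal G|/M$ members. At least $|\mathcal G|/(8kqh)$ members of the antichain remain.

Take remaining members $X$ and $X'$, with $X$ in an earlier window. Let $[l,u]$ be the highest of these intervals in the window of $X$, and $[l',u']$ the lowest in the window of $X'$. The antichain property gives $l<u'$, so $x_j<l<u'<x'_j$.

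Finally, keep only the most frequent remaining value of $x_1$ in each window. The result is a large subfamily in which $x_1<x_1'$ implies $x_j<x'_j$. Its traces on $R_1\cup R_j$ are nested, so its width is at most $q-1$. ◀

### 2.3 Proof of Theorem 3

*The process.* Start with the large subfamily of one shape from Section 2.1. Treat the even clusters from the leaves up by Lemma 7. By Lemma 8, the resulting family has constant width. Then apply Lemma 9 repeatedly until $\tilde O(1)$ members remain. Whenever a lemma produces a refinement, continue with one of its classes, chosen as described below.

By (2), each refinement of value 1 in criterion $i$ adds at least 1 to the $c^i$-cost of the kernel. This cost stays below $r_i+1$. So there are at most $r_i$ such refinements, and their chosen edge sets are disjoint. In total there are at most $16A+r$ refinements.

If refinement $j$ replaces $\mathcal G$ by the class $\mathcal B$, let $\mu_j=|\mathcal G|/|\mathcal B|\ge1$ and $P_j=P_{\mathcal B}$. Then
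$$|\mathcal F|=\tilde O\Big(\prod_j\mu_j\Big). \tag{4}$$

*Choosing the class.* Consider a refinement of $\mathcal G$ in criterion $i$. For a set $S$ of earlier refinements in that criterion, let $E_S=E(\mathcal F)\cap\bigcap_{j\in S}P_j$, with $E_\emptyset=E(\mathcal F)$. We have $\sum_{\mathcal B}c^i(E_S\cap P_{\mathcal B})=O(c^i(E_S))$. So the classes with
$$c^i(E_S\cap P_{\mathcal B})>L\,c^i(E_S)\,|\mathcal B|/|\mathcal G|$$
contain $O(|\mathcal G|/L)$ members in total.

There are $O(1)$ sets $S$, and the union of the classes is large. For a suitable $L=\tilde O(1)$, some class therefore satisfies this inequality for no $S$, and we choose it. By induction, every set $S$ of refinements in criterion $i$ has
$$c^i(E_S)=\tilde O\Big(W_i\Big/\prod_{j\in S}\mu_j\Big). \tag{5}$$

*Removing $\varepsilon$.* Fix a member $X$ of the final family and a criterion $i$. Let $J$ be the set of refinements in criterion $i$, with values $a_j\in\{1,2\}$. For $S\subseteq J$, let $w_S$ be the $c^i$-cost of the edges $e\in\delta(X)$ with $\{j\in J:e\in P_j\}=S$. Let $\mathcal S=\{S:w_S\ge\varepsilon\}$.

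Each $S\in\mathcal S$ contains at most one refinement of value 1. Since $w_S\le c^i(E_S)$, (5) gives a number $\ell=\log W_i+O(\log\log n)$, with $\ell\ge0$, such that
$$\sum_{j\in S}\log\mu_j\le\ell\qquad\text{for all }S\in\mathcal S. \tag{6}$$
Moreover,
$$\sum_{S\in\mathcal S}w_S\le r_i+1,\qquad\sum_{S\in\mathcal S:\,j\in S}w_S\ge a_j-(1+2^{|J|})\varepsilon\quad\text{for all }j\in J. \tag{7}$$

View (7) as a linear system in nonnegative unknowns $w_S$. As $|J|\le16A+r$, it is one of a finite list of systems, and the list does not depend on $\varepsilon$. By compactness, a system that is infeasible for $\varepsilon=0$ is infeasible for all small $\varepsilon>0$. We choose $\varepsilon$ small enough for every system on the list. Then (7) has a solution with $\varepsilon$ replaced by $0$. From now on, $w$ denotes that solution.

*Adding up.* Let $m\le r_i$ be the number of refinements of value 1 in $J$. Let $x$ and $y$ be the sums of $\log\mu_j$ over the refinements in $J$ of value 1 and of value 2, respectively. Let $y(S)$ be the part of $y$ contributed by $S$. By (7),
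$$\sum_{S\in\mathcal S}w_S\,y(S)\ge2y.$$

For each $j\in J$ of value 1, set aside one unit of weight from the sets $S\in\mathcal S$ that contain $j$. These sets have $y(S)\le\ell-\log\mu_j$ by (6), and different $j$ use different sets. The remaining weight is at most $r_i+1-m$, and every $S\in\mathcal S$ has $y(S)\le\min\{y,\ell\}$. Using $m\le r_i$, we get
$$2y\le(m\ell-x)+(r_i+1-m)\min\{y,\ell\}\le(m\ell-x)+y+(r_i-m)\ell.$$

Hence $x+y\le r_i\ell$, that is, $\prod_{j\in J}\mu_j=\tilde O(W_i^{r_i})$. Multiplying over the criteria and using (4) proves the theorem. ◀

### 2.4 Proof of Theorem 1

*Upper bound.* Let $\mathcal F$ be the family of $\alpha$-optimal cuts. For $i<k$, put $r_i=1$, and choose $\lambda_i>b_i$ so close to $b_i$ that $d_i(Y)>b_i$ implies $d_i(Y)\ge\lambda_i$ for every cut $Y$. Let $\lambda_k$ be the optimal value and $r_k=\lfloor2\alpha\rfloor$.

Every cut either violates a budget or has $d_k\ge\lambda_k$, so (a) holds. Condition (b) holds because $b_i<\lambda_i$ and $\alpha<(r_k+1)/2$. Theorem 3 gives the bound.

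*Lower bound.* We use parallel paths, as in [8], with one criterion per path. Let $r_1,\dots,r_k$ be given, with sum $r$ and some $r_i\ge2$. Join two nodes $s$ and $t$ by $r$ internally disjoint paths, each of length $\Theta(n)$. Assign $r_i$ of the paths to criterion $i$. Their edges cost 1 in that criterion and 0 in the others.

A cut separating $s$ from $t$ meets every path, and any other cut meets some path twice. So every cut costs at least 2 in some criterion. Choosing one edge from each path gives $\Omega(n^r)$ cuts with cost vector $(r_1,\dots,r_k)$. This shows that the exponent in Theorem 3 is tight.

Now take $r_i=b_i=1$ for $i<k$, and $r_k=\lfloor2\alpha\rfloor$. Every feasible cut has $d_k\ge2$, and an inner node of a path of criterion $k$ attains this value. So the optimal value is 2, and all $\Omega(n^{k-1+\lfloor2\alpha\rfloor})$ cuts above are $\alpha$-optimal. ◀

## 3 Node-Constrained Cuts

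### 3.1 All node budgets at once

Fix the edge costs and edge budgets. Call a cut $X$ *admissible* if

- it meets the edge budgets and $d_k(X)>0$, and
- $d_k(X)\le\alpha\,d_k(Y)$ for every nonempty $Y\subseteq X$ that meets the edge budgets.

▶ **Lemma 10.** *The cuts counted in Theorem 2 are exactly the admissible cuts.*

**Proof.** Node budgets and the exclusion of a sink are inherited by subsets. So every $\alpha$-optimal cut of an instance with a positive optimal value is admissible.

Conversely, let $X$ be admissible. Give its nodes weight 0 and all other nodes weight 1, and impose the node budget 0. The feasible cuts are the nonempty subsets of $X$ that meet the edge budgets. The optimal value is therefore at least $d_k(X)/\alpha>0$. ◀

The optimal value varies with the node budgets, so we apply Theorem 3 at each scale of costs. The sum over scales resembles the sum over edge strengths of Benczúr and Karger [4].

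**Proof of Theorem 2.** Put $r_k=\lfloor2\alpha\rfloor$ and $\gamma=(r_k+1)/(2\alpha)>1$. For each integer $j$, let $\mathcal F_j$ consist of the admissible cuts with $\gamma^j\le d_k(X)<\gamma^{j+1}$.

Take $r_i$ and $\lambda_i$ for $i<k$ as in Section 2.4, and take $\lambda_k=\gamma^j/\alpha$. Admissibility gives (a), and the choice of $\gamma$ gives (b). Let $U_j=\alpha\,c^k(E(\mathcal F_j))/\gamma^j$, which is at least 1 if $\mathcal F_j$ is nonempty. Theorem 3 gives
$$|\mathcal F_j|=\tilde O\big(n^{k-1}U_j^{r_k}\big).$$

Run the scan from the start of Section 2 on all admissible cuts, in order of increasing $d_k$. It keeps at most $n-1$ cuts. The set $E(\mathcal F_j)$ is covered by the kept cuts $X$ with $d_k(X)<\gamma^{j+1}$. Therefore
$$\sum_jU_j\le\alpha\sum_{X\text{ kept}}d_k(X)\sum_{j:\,\gamma^{j+1}>d_k(X)}\gamma^{-j}\le\frac{\alpha\gamma^2}{\gamma-1}(n-1).$$
So $\sum_jU_j^{r_k}\le\big(\sum_jU_j\big)^{r_k}=O(n^{r_k})$, and the theorem follows from Lemma 10. ◀

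The proof applies unchanged when the node budgets are replaced by any constraint that is inherited by subsets, as in [7].

### 3.2 Source-including cuts

Including a source is not inherited by subsets, and no polynomial bound holds in that case. Take a star with unit costs whose center is the source, and allow at most $\lfloor n/2\rfloor$ nodes in the cut. Every choice of $\lfloor n/2\rfloor-1$ leaves is optimal. So the contrast found in [1], between the tractable sink-excluding problem and the NP-hard source-including one, also appears in the number of solutions.

## 4 Conclusion

For a constant number $k-1$ of edge budgets and a positive optimal value, the worst-case number of $\alpha$-optimal cuts has exponent $k-1+\lfloor2\alpha\rfloor$. The exponent is unchanged when all node budgets are considered together.

Two questions remain. We do not know whether the polylogarithmic factor can be removed. Also, our proof refines the family of solutions itself, so it does not give a faster algorithm. It would be interesting to find a contraction algorithm that returns each optimal cut with probability $1/\tilde O(n^{k+1})$. By Theorem 1, that exponent would be best possible.

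## References

1. H. Aissi, A. R. Mahjoub, and R. Ravi. Randomized contractions for multiobjective minimum cuts. In *ESA 2017*, LIPIcs, article 6, 2017.
2. A. Armon and U. Zwick. Multicriteria global minimum cuts. *Algorithmica*, 46(1):15–26, 2006.
3. C. Beideman, K. Chandrasekaran, and C. Xu. Multicriteria cuts and size-constrained $k$-cuts in hypergraphs. *Mathematical Programming*, 197:27–69, 2023. arXiv:2006.11589.
4. A. A. Benczúr and D. R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM Journal on Computing*, 44(2):290–319, 2015.
5. B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4:467–489, 1989.
6. Y. Cong and C. Xu. Sharp bounds on the number of small cuts. arXiv:2609.10255, 2026.
7. M. X. Goemans and J. A. Soto. Algorithms for symmetric submodular function minimization under hereditary constraints and generalizations. *SIAM Journal on Discrete Mathematics*, 27(2):1123–1145, 2013.
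8. M. Henzinger and D. P. Williamson. On the number of small cuts in a graph. *Information Processing Letters*, 59(1):41–44, 1996.
9. D. R. Karger. Minimum cuts in near-linear time. *Journal of the ACM*, 47(1):46–76, 2000.
10. T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.
11. L. Mirsky. A dual of Dilworth's decomposition theorem. *American Mathematical Monthly*, 78(8):876–877, 1971.
12. C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society*, 36:445–450, 1961.
13. W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *Journal of the London Mathematical Society*, 36:221–230, 1961.
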